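# Tight Limits of Adversarial Training for Learning Hard-Margin Halfspaces with Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose the best robust halfspace keeps every example, mislabeled or not, at $\ell_p$ distance at least $\gamma$ from its boundary. Zou, Frei and Gu showed that adversarial training at radius $r=(1-\nu)\gamma$ then has robust error $\tilde O(\mathsf{OPT}_{p,r}/(\nu\gamma))$. Under standard complexity assumptions, we determine how far this ratio can be improved by any efficient algorithm that outputs a halfspace. For $p=\infty$ and $p=1$, the best ratio is $\Theta(1/(\nu\gamma))$, so convex surrogates are already optimal. For $2\le p<\infty$, a variant of adversarial training attains the ratio $O(\min\{1/(\gamma\sqrt\nu),\,1/\gamma^2\})$, and no smaller power of this quantity is attainable. An analogous result holds for $1<p<2$. Thus for $1<p<\infty$ the ratio stops growing as the radius approaches the margin. For $p=\infty$, a ratio that is independent of $\nu$ and polynomial in $1/\gamma$ must be nearly linear in the dimension.

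## 1 Introduction

An accurate classifier can fail on most inputs once an adversary is allowed to move them slightly (Szegedy et al., 2014). The usual remedy is adversarial training, which minimizes a surrogate loss on perturbed examples (Madry et al., 2018). For halfspaces, we can ask how good this remedy is and whether any efficient method does better.

Let $\mathcal D$ be a distribution over $(\mathbf x,y)\in\mathbb R^d\times\{\pm1\}$, and let $1/p+1/q=1$. Counting ties as errors, the robust error of a halfspace $\mathbf w$ and its robust surrogate loss are
$$
\mathrm{err}^{p,r}_{\mathcal D}(\mathbf w)=\mathbb P\big[y\langle \mathbf w,\mathbf x\rangle\le r\|\mathbf w\|_q\big],\qquad
L^{p,r}_{\mathcal D}(\mathbf w)=\mathbb E\,\ell\big(y\langle \mathbf w,\mathbf x\rangle-r\|\mathbf w\|_q\big).
$$
Write $\mathsf{OPT}_{p,r}$ for the smallest robust error of a halfspace. Zou, Frei and Gu (2021) analyzed adversarial training with arbitrary label noise, both under anti-concentration and under the following condition, which is our subject.

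**Assumption 1.1 (Hard margin).** The radius is $r=(1-\nu)\gamma$ with $\gamma,\nu\in(0,1]$, and $\|\mathbf x\|_p\le1$ almost surely. Some $\mathbf w^*$ with $\|\mathbf w^*\|_q=1$ and $\mathrm{err}^{p,r}_{\mathcal D}(\mathbf w^*)=\mathsf{OPT}_{p,r}$ satisfies $|\langle \mathbf w^*,\mathbf x\rangle|\ge\gamma$ almost surely.

This margin is two-sided: the examples that $\mathbf w^*$ gets wrong are also far from its boundary. For $p\ge2$, the hard-margin corollary of Zou et al. gives robust error $\tilde O(\mathsf{OPT}_{p,r}/(\nu\gamma))$. The bound diverges as $r\to\gamma$, although the robust error of $\mathbf w^*$ is the same at every radius below $\gamma$. We show that the norm decides whether this divergence is necessary.

For $1<p<\infty$, put $s=\max\{2,q\}$ and $t=\min\{2,p\}$, so that $1/s+1/t=1$. Define
$$
R_p(\gamma,\nu)=\min\{\gamma^{-1}\nu^{-1/t},\ \gamma^{-s}\}=\gamma^{-1}\max\{\nu,\gamma^s\}^{-1/t}.
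$$
We seek a halfspace with robust error $\alpha\cdot\mathsf{OPT}_{p,r}+\varepsilon$ and prove the following.

1. For $p\in\{1,\infty\}$, every efficient learner has $\alpha=\Omega(1/(\nu\gamma))$ for small $\gamma$. The hinge loss matches this up to a constant, so the $\ell_\infty$ guarantee of Zou et al. is optimal up to its logarithm.
2. For $1<p<\infty$, adversarial training with perturbations that stop at the decision boundary attains $\alpha=O_p(R_p)$. No efficient learner attains $R_p^{1-\delta}$ for any $\delta>0$. For $p=2$, the optimal ratio therefore grows like $1/(\gamma\sqrt\nu)$ until $\nu=\gamma^2$ and then stays at $1/\gamma^2$.
3. For $p=\infty$, the dependence on $\nu$ cannot be removed even at the price of a factor $\mathrm{poly}(1/\gamma)\,d^{1-\delta}$.

The lower bounds are conditional on complexity assumptions stated in Section 2. They hold under Assumption 1.1 in full, including the exact optimality of $\mathbf w^*$.

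### 1.1 Additional Related Work

Without perturbations, the hinge loss has ratio $O(1/\gamma)$, which is optimal among convex surrogates (Ben-David et al., 2012). In $\ell_2$, other efficient methods gain a logarithmic factor (Long and Servedio, 2011; Birnbaum and Shalev-Shwartz, 2012). Our first result excludes any unbounded gain in $\ell_\infty$ for learners that output a halfspace.

The closest lower bounds are due to Diakonikolas, Kane and Manurangsi. Their 2019 paper treats $p=2$ and $r=0$. It excludes the ratio $(1/\gamma)^{1/\mathrm{polyloglog}(1/\gamma)}$ if $\mathsf{NP}\ne\mathsf{RP}$, and $(1/\gamma)^c$ for some $c>0$ if the Sliding Scale Conjecture also holds. Their 2020 paper attains a constant ratio in time exponential in $1/(\nu\gamma)^2$. For $p=\infty$, it also proves a running time lower bound for ratios below $2$ and a small constant $\nu$. Neither paper determines how the best efficient ratio depends on $\nu$, or studies the two-sided margin. Montasser et al. (2020) give efficient algorithms for realizable data and for random classification noise.

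Our reductions start from the hardness of parameterized set cover (Karthik, Laekhanukit and Manurangsi, 2019; Lin, 2019). Forcing constraints by giving them large weight is standard (Arora et al., 1997). Amplifying a gap by composing a monotone instance with itself appears in Alekhnovich and Razborov (2008) and Marx (2013).

Our algorithm combines the normalized gradient of Zou et al. (2021, Section 3) with the $p$-norm perceptron (Grove et al., 2001). Training on minimal adversarial perturbations was proposed by Ding et al. (2020) and Zhang et al. (2020).

### 1.2 Notation

We write $\mathbf z=y\mathbf x$ and $\tau=\nu\gamma=\gamma-r$. A vector $\mathbf w$ *fails* $\mathbf z$ if $\langle\mathbf w,\mathbf z\rangle\le r\|\mathbf w\|_q$, and *passes* it otherwise. We let $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. Constants in $O_p(\cdot)$ depend only on $p$. Upper bounds count real arithmetic operations. In lower bounds, $\gamma$ and $\nu$ are rational and $p$ is rational or infinite.

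### 1.3 Paper Organization

Section 2 treats convex surrogates and $p\in\{1,\infty\}$. Section 3 treats $1<p<\infty$ and guarantees that are independent of $\nu$. Section 4 concludes. The appendices prove the supporting lemmas.

## 2 Optimality of Convex Surrogates

**Definition 2.1.** A *learner with ratio $\alpha$* receives $d,\gamma,\nu,\varepsilon$ and samples from $\mathcal D$. Whenever Assumption 1.1 holds, with probability at least $2/3$ it outputs $\mathbf w$ with $\mathrm{err}^{p,r}_{\mathcal D}(\mathbf w)\le\alpha\,\mathsf{OPT}_{p,r}+\varepsilon$. It is *efficient* if it runs in time $\mathrm{poly}(d,1/\varepsilon,1/\gamma,1/\nu)$.

The points $\mathbf z$ failed by $\mathbf w$ form an affine halfspace, and affine halfspaces have VC dimension $d+1$. To attain ratio $\alpha\ge1$, it therefore suffices to draw a sample $S$ of size $O(\alpha^2d/\varepsilon^2)$ and find $\mathbf w$ with
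$$
\mathrm{err}^{p,r}_S(\mathbf w)\le\alpha\,\mathrm{err}^{p,r}_S(\mathbf w^*).\tag{1}
$$
For example, minimize $\sum_{\mathbf z\in S}(\gamma-\langle\mathbf w,\mathbf z\rangle)_+$ over $\|\mathbf w\|_q\le1$. At $\mathbf w^*$, only failed points contribute, each at most $2$. At the minimizer, each failed point contributes at least $\tau$. So the hinge loss has ratio $2/(\nu\gamma)$, and for $p\in\{1,\infty\}$ it is minimized by a linear program.

The next example, in the spirit of Ben-David et al. (2012), shows that minimizing another convex loss does not help in any norm. It is verified in Appendix A.1.

**Example 2.2.** For every $p$, $\nu$ and $\gamma\le1/8$, some distribution in two dimensions satisfies Assumption 1.1 with $\mathsf{OPT}_{p,r}=2\nu\gamma$ and has the following property. If $\ell$ is convex and $\ell(u)>\ell(0)$ for all $u<0$, then every $\mathbf w$ with $L^{p,r}_{\mathcal D}(\mathbf w)\le L^{p,r}_{\mathcal D}(\mathbf 0)$ has robust error at least $1/4$.

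To address all efficient learners, we use a randomized form of $\mathsf{FPT}\ne\mathsf W[1]$. It follows from the randomized Exponential Time Hypothesis (Chen et al., 2006).

**Hypothesis 2.3.** For every $C$ there is a $k$ such that $k$-Clique on $n$ vertices has no bounded-error randomized algorithm running in time $O(n^C)$.

An instance of $\mathrm{GapCover}(k,h)$ consists of $n$ subsets of a universe with at most $n$ elements. In a YES instance, some $k$ sets cover the universe. In a NO instance, no $h$ sets do. We write $J_e\subseteq[n]$ for the indices of the sets containing the element $e$.

There is an absolute constant $C_0$ such that, for all fixed $k_0$ and $h\ge\binom{k_0}2$, $k_0$-Clique reduces deterministically to $\mathrm{GapCover}(\binom{k_0}2,h)$ in time $O(n^{C_0})$ (Karthik et al., 2019; Lin, 2019, Lemmas 3.2, 3.5 and 3.9). This gives the following.

**Lemma 2.4.** Under Hypothesis 2.3, for every $C$ there is a $k\ge2$ such that, for every $h\ge k$, $\mathrm{GapCover}(k,h)$ has no bounded-error randomized algorithm running in time $O(n^C)$.

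Our first main result concerns $\ell_\infty$ perturbations.

**Theorem 2.5.** Let $p=\infty$ and assume Hypothesis 2.3. For every $C$ there is a $c>0$ such that, for all fixed $\gamma\le c$ and $\nu\in(0,1]$, no learner running in time $O((d/\varepsilon)^C)$ has ratio $c/(\nu\gamma)$.

The constant hidden in the running time may depend arbitrarily on $\gamma$ and $\nu$. The dependence of $c$ on $C$ is unavoidable, since a constant ratio is attainable in time $d^{O(1/\tau^2)}\mathrm{poly}(1/\varepsilon)$ (Diakonikolas et al., 2020).

Each of our reductions produces a *weighted instance*: a list of *soft* points and a list of *hard* points in the unit $\ell_p$ ball. A soft point has weight $1$. The weight of a hard point is one more than the number of soft points. To sample from $\mathcal D$, draw $\mathbf z$ in proportion to its weight, draw a uniform sign $y$, and set $\mathbf x=y\mathbf z$.

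The *cost* of $\mathbf w$ is the total weight of the points it fails. If $W$ is the total weight of the instance, we run the learner with $\varepsilon=1/(2W)$ and stop it at its time bound. When Assumption 1.1 holds, a successful run has cost at most $\alpha\cdot(\text{minimum cost})+1/2$.

**Lemma 2.6.** Let $p=\infty$, fix $k\ge 2$, $\gamma\le1/(2000k^3)$ and $\nu$, and let $B$ be the largest power of two with $B\le1/(24k^2\tau)$. An instance of $\mathrm{GapCover}(k,kB)$ can be converted into a weighted instance with $d=kn$ and $W=O(n^9)$, together with an integer $M\ge 16^4$, such that:

- in the YES case, Assumption 1.1 holds and the minimum cost is $kM/B$;
- in the NO case, every $\mathbf w$ has cost at least $M/16$.

The conversion takes polynomial time with an absolute exponent.

The proof is in Appendix A.2. The hard points force $\mathbf w$ to be an approximate fractional cover. The soft points penalize its mass on random sets of density about $\tau$. A cover by $k$ sets meets few of these sets, while a diffuse fractional cover is penalized by a constant fraction of them.

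*Proof of Theorem 2.5.* Building the instance of Lemma 2.6, running the learner and computing the cost of its output takes time $O(n^{C'})$, where $C'$ depends only on $C$. Take $k$ from Lemma 2.4 for $C'$, and let $c=1/(2000k^3)$. Suppose the ratio is $c/\tau$. Since $B>1/(48k^2\tau)$, a successful run on a YES instance has cost at most
$$
\frac c\tau\cdot\frac{kM}B+\frac12\le0.024M+\frac12<\frac M{16}.
$$
This never happens on a NO instance, which contradicts Lemma 2.4. ∎

The remaining lower bounds go through sparse solutions of linear inequalities.

**Definition 2.7.** A *system* is a list of affine forms $\phi(\xi)=\langle \mathbf a,\xi\rangle-b$ on $\mathbb R^N$ with $\|\mathbf a\|_1+|b|\le1$. For $\theta>0$, a vector $\xi$ is *$\theta$-feasible* if every form satisfies $\phi(\xi)>-\theta$. Its coordinate $j$ is *heavy* if $\xi_j\ge\theta$. The system is *$(m,\theta)$-exact* if both of the following hold:

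- some $\xi^*\in\{0,1\}^N$ with exactly $m\geq 1$ ones makes every form nonnegative;
- every $\theta$-feasible vector has at least $m$ heavy coordinates.

**Lemma 2.8.** Let $\mu,\lambda$ be rationals with $\nu\le\mu\le1$ and $8\gamma\le\lambda\le1$, and put $\theta=4\mu\gamma/\lambda$. A system in $N$ variables can be converted in polynomial time into a weighted instance of dimension $O_p(N)$ with the following properties.

(a) From any $\mathbf w$ of cost at most $N$, one can compute a $\theta$-feasible vector with at most $\mathrm{cost}(\mathbf w)$ heavy coordinates.

(b) Suppose the system is $(m,\theta)$-exact and
$$
\lambda\le\begin{cases}1,&p=1,\\(\mu/m)^{1/s},&1<p<\infty,\\1/m,&p=\infty.\end{cases}
$$
Then Assumption 1.1 holds and the minimum cost is $m$.

The proof is in Appendix A.3. The bound on $\lambda$ is where the norms differ. For $p\in\{1,\infty\}$, the dual sphere has flat faces, and $\lambda$ need not shrink with $\mu$.

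**Theorem 2.9.** Let $p=1$, and fix $\gamma\le1/100$ and $\nu\in(0,1]$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient learner has ratio $1/(20\nu\gamma)$.

*Proof.* For every $k\ge3$ and $\delta>0$, vertex cover in $k$-uniform hypergraphs is NP-hard to approximate within $k-1-\delta$ (Dinur et al., 2005). Take $k=\lfloor1/(12\tau)\rfloor$, so that $1/(20\tau)\le k-2$.

For each edge $E$, use the form $(\sum_{j\in E}\xi_j-1)/(k+1)$. Apply Lemma 2.8 with $\mu=\nu$ and $\lambda=1$, so that $\theta=4\tau$ and $(2k+1)\theta\le1$. A $\theta$-feasible vector has $\sum_{j\in E}\xi_j>k\theta$ for every edge, so its heavy coordinates form a vertex cover. The system is therefore $(m,\theta)$-exact, where $m$ is the minimum size of a cover.

A successful run has cost at most $(k-2)m+1/2\le(k-3/2)m$. If this cost is at most $N$, part (a) gives a cover no larger than the cost. Otherwise the set of all vertices is such a cover. ∎

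## 3 Adversarial Training with Boundary Perturbations

Now let $1<p<\infty$. For $\|\mathbf w\|_q=1$, define $\bar{\mathbf w}$ by $\bar w_j=\mathrm{sgn}(w_j)|w_j|^{q-1}$, so that $\|\bar{\mathbf w}\|_p=\langle\mathbf w,\bar{\mathbf w}\rangle=1$. Standard adversarial training replaces $\mathbf z$ by $\mathbf z-r\bar{\mathbf w}$.

We make two changes. The perturbation stops when it reaches the decision boundary. In addition, points that are already misclassified are never averaged with points that must be perturbed.

> **Algorithm 1: Boundary Adversarial Training**
>
> **Input:** sample $S$, radius $r$, iteration count $K$. Set $\mathbf v_0=\mathbf 0$.
>
> For $i=0,\dots,K-1$:
> 1. Choose $\mathbf w_i$ with $\|\mathbf w_i\|_q=1$ and $\langle\mathbf w_i,\mathbf v_i\rangle=\|\mathbf v_i\|_p$.
> 2. Let $V_-=\{\mathbf z\in S:\langle\mathbf w_i,\mathbf z\rangle\le0\}$ and $V_+=\{\mathbf z\in S:0<\langle\mathbf w_i,\mathbf z\rangle\le r\}$.
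> 3. Let $V$ be the larger of these two multisets. If it is empty, return $\mathbf w_i$.
> 4. Set $\mathbf g(\mathbf w_i)=\frac1{|V|}\sum_{\mathbf z\in V}\big(\mathbf z-\langle\mathbf w_i,\mathbf z\rangle_+\bar{\mathbf w}_i\big)$ and $\mathbf v_{i+1}=\mathbf v_i+\mathbf g(\mathbf w_i)$.
>
> **Output:** the iterate with the smallest robust error on $S$.

Put $A_p=s2^{s-1}\max\{1,p-1\}$. For $p\ge2$, this equals $4(p-1)$.

**Theorem 3.1.** For $1<p<\infty$, Algorithm 1 with $K=O_p(\tau^{-s})$ is an efficient learner with ratio $8A_pR_p(\gamma,\nu)$. Using the vectors $\mathbf g(\mathbf w)$ as cuts in the ellipsoid method gives the same ratio in $O(d^2\log(2d/\tau))$ iterations.

In the second version, $\nu$ may be exponentially small while the time remains polynomial and the ratio remains $O_p(\gamma^{-s})$. The next theorem shows that both branches of $R_p$ have the right exponent.

**Theorem 3.2.** Assume Hypothesis 2.3. Fix $1<p<\infty$, $\delta\in(0,1)$, and a polynomial-time computable function $\nu(\gamma)$ with $\gamma^{O(1)}\le\nu(\gamma)\le1$. No efficient learner has ratio $R_p(\gamma,\nu)^{1-\delta}$ at $\nu=\nu(\gamma)$ for all sufficiently small $\gamma$.

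Since $A_p=O(p)$ for large $p$, one might hope for the ratio $O(\gamma^{-2}\log d)$ when $p=\infty$. This fails by almost a factor of $d$.

**Theorem 3.3.** Let $p=\infty$ and assume Hypothesis 2.3. For all $a>0$ and $\delta\in(0,1)$, no efficient learner has ratio $\gamma^{-a}d^{1-\delta}$ for all $d,\gamma,\nu$.

We prove these theorems in the rest of the section. The upper bound rests on the following lemma, proved in Appendix B.1.

**Lemma 3.4.** Under Assumption 1.1, if $\|\mathbf w\|_q=1$ and $\mathrm{err}^{p,r}_S(\mathbf w)>8A_pR_p\,\mathrm{err}^{p,r}_S(\mathbf w^*)$, then $\langle\mathbf w^*,\mathbf g(\mathbf w)\rangle\ge\tau/2$.

The two-sided margin enters as follows. A mislabeled point can lie in $V_+$ only when $\mathbf w$ is at distance $\Omega(\gamma)$ from $\mathbf w^*$. In that case, the curvature of the sphere makes every correctly labeled point in $V_+$ contribute $\Omega_p(\gamma^{s+1})$, however small $\nu$ is.

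We use the following inequalities of Clarkson (1936) and Ball, Carlen and Lieb (1994):
$$
\tfrac12\big(\|\mathbf a+\mathbf b\|_q^s+\|\mathbf a-\mathbf b\|_q^s\big)\ge\|\mathbf a\|_q^s+\min\{1,q-1\}\|\mathbf b\|_q^s,\tag{2}
$$
$$
\tfrac12\big(\|\mathbf a+\mathbf b\|_p^t+\|\mathbf a-\mathbf b\|_p^t\big)\le\|\mathbf a\|_p^t+\max\{1,p-1\}\|\mathbf b\|_p^t.\tag{3}
$$

*Proof of Theorem 3.1.* By construction, $\|\mathbf g(\mathbf w)\|_p\le2$ and $\langle\mathbf w,\mathbf g(\mathbf w)\rangle\le0$. Hence
$$
\|\mathbf v_i-\mathbf g(\mathbf w_i)\|_p\ge\langle\mathbf w_i,\mathbf v_i-\mathbf g(\mathbf w_i)\rangle\ge\|\mathbf v_i\|_p,
$$
and (3) gives $\|\mathbf v_{i+1}\|_p^t\le\|\mathbf v_i\|_p^t+8p$. If no iterate satisfies (1) with $\alpha=8A_pR_p$, then Lemma 3.4 yields
$$
K\tau/2\le\langle\mathbf w^*,\mathbf v_K\rangle\le(8pK)^{1/t}.
$$
This is impossible for $K>2^s(8p)^{s-1}\tau^{-s}$.

For the second claim, let $\mathcal K=\{\mathbf u:\|\mathbf u-\mathbf w^*\|_q\le\tau/8\}$. This set contains a Euclidean ball of radius $\tau/(8\sqrt d)$. It lies in the ball of radius $2\sqrt d$ about the origin, which is our first ellipsoid. At a center $\mathbf u$, query $\mathbf w=\mathbf u/\|\mathbf u\|_q$, or any unit vector if $\mathbf u=\mathbf 0$. Unless $\mathbf w$ satisfies (1),
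$$
\langle\mathbf u,\mathbf g(\mathbf w)\rangle\le0<\tau/4\le\langle\mathbf u',\mathbf g(\mathbf w)\rangle\qquad\text{for all }\mathbf u'\in\mathcal K.
$$
The central cut therefore retains $\mathcal K$. Each cut multiplies the volume by at most $e^{-1/(2d+2)}$, so one of the first $O(d^2\log(2d/\tau))$ queries satisfies (1). We output the best query. ∎

The lower bounds need systems whose sparsity gap is almost as large as $1/\theta$. Appendix B.2 constructs them.

**Lemma 3.5.** For all $\zeta\in(0,1/10]$ and $k\ge2$, there is an $h\ge k$ such that the following holds for all large $n$. Given an instance of $\mathrm{GapCover}(k,h)$ and an integer $D\ge n^{1/\zeta}$, one can compute an integer $1\le m\le D^\zeta$ and sample a system in $N=mD$ variables. The time is $\mathrm{poly}(D)$ with an absolute exponent. For every $\theta\le D^{-1-3\zeta}$:

- in the YES case, the system is $(m,\theta)$-exact;
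- in the NO case, with probability at least $0.9$, every $\theta$-feasible vector has more than $D^{1-3\zeta}$ heavy coordinates.

We combine Lemmas 3.5 and 2.8 into one test. Run the learner on the resulting instance, and accept if its output decodes to a $\theta$-feasible vector with at most $D^{1-3\zeta}$ heavy coordinates. Suppose the parameter conditions of Lemma 2.8 hold, including the bound in (b), and
$$
\theta\le D^{-1-3\zeta},\qquad\alpha\le\tfrac12D^{1-4\zeta}.\tag{4}
$$
Then $\alpha m+1/2\le D^{1-3\zeta}\le N$. The test accepts YES instances with probability at least $2/3$ and NO instances with probability at most $0.1$. If its running time is $O(n^C)$ with $C$ independent of $k$, this contradicts Lemma 2.4.

*Proof of Theorem 3.2.* Choose
$$
\zeta=\delta/10,\qquad\gamma=n^{-\lceil2/\zeta\rceil},\qquad R=R_p(\gamma,\nu(\gamma)),
$$
and an integer $D\in[R^{1-5\zeta},2R^{1-5\zeta}]$. Since $\gamma^{-1}\le R\le\gamma^{-s}$, for large $n$ we have $n^{1/\zeta}\le D\le R$ and $m(16\gamma)^s\le16^s\gamma^{s(1-\zeta)}\le1$.

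Let $\mu$ be the smallest power of two that is at least $\max\{\nu,m(16\gamma)^s\}$. Let $\lambda$ be the largest power of two that is at most $(\mu/m)^{1/s}$. Then $\nu\le\mu\le1$ and $8\gamma\le\lambda\le 1$, as Lemma 2.8 requires. Moreover,
$$
\theta=\frac{4\mu\gamma}\lambda\le8\gamma\,m^{1/s}\mu^{1/t}=O_p\big(m\gamma\max\{\nu,\gamma^s\}^{1/t}\big)=O_p(D^\zeta/R).
$$
Since $D^{1+4\zeta}\le4R^{1-\zeta}$, the first condition of (4) holds for large $n$. The second holds because $\alpha=R^{1-10\zeta}$ while $D^{1-4\zeta}\ge R^{1-9\zeta}$. The test takes time $\mathrm{poly}(1/\gamma)$, so its exponent in $n$ does not depend on $k$. ∎

*Proof of Theorem 3.3.* Choose
$$
\zeta=\frac\delta{a+10},\qquad D=n^{\lceil1/\zeta\rceil},\qquad\lambda=\frac1m,\qquad\gamma=\frac1{8m},\qquad\nu=\mu=D^{-2}.
$$
Then $\theta=D^{-2}/2$ and $d=O(D^{1+\zeta})$. The ratio is
$$
\gamma^{-a}d^{1-\delta}=O\big(D^{1+(a+1)\zeta-\delta}\big)=O(D^{1-9\zeta}),
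$$
so (4) holds for large $n$. The test takes time $\mathrm{poly}(D)$, again with an exponent independent of $k$. ∎

## 4 Conclusion and Future Work

Under a hard margin, the ratio $1/(\nu\gamma)$ of convex surrogates is optimal for $\ell_1$ and $\ell_\infty$ perturbations. For the other $\ell_p$ norms it can be improved to $R_p(\gamma,\nu)$, which stays bounded as $\nu\to0$, but to no smaller power of $R_p$.

Our lower bounds apply to learners that output a halfspace, as adversarial training of a linear model does. Whether richer hypotheses can do better remains open, as do the subpolynomial factors for $1<p<\infty$. Our instances are discrete, so they do not address the guarantees of Zou et al. under anti-concentration.

## Appendix A. Proofs for Section 2

### A.1 Proof for Example 2.2

Give the points $\mathbf z_+=(\gamma,\tfrac12)$, $\mathbf z_-=(\gamma,-\tfrac12)$ and $\mathbf z_0=(-1,0)$ the probabilities $\frac23(1-2\tau)$, $\frac13(1-2\tau)$ and $2\tau$. Failing $\mathbf z_+$ or $\mathbf z_-$ gives error at least $1/4\ge2\tau$.

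Suppose $\mathbf w$ passes both. Their robust margins $\langle\mathbf w,\mathbf z_\pm\rangle-r\|\mathbf w\|_q$ are positive and sum to $2(\gamma w_1-r\|\mathbf w\|_q)$. Hence $w_1>0$, and each margin is at most $2\tau w_1$. The robust margin of $\mathbf z_0$ is at most $-w_1$, so $\mathbf w$ fails it. This shows that $\mathbf w^*=(1,0)$ is optimal, and Assumption 1.1 holds.

The expected robust margin of such a $\mathbf w$ is at most $(1-2\tau)2\tau w_1-2\tau w_1<0$. Jensen's inequality gives $L^{p,r}_{\mathcal D}(\mathbf w)>\ell(0)=L^{p,r}_{\mathcal D}(\mathbf 0)$. ∎

### A.2 Proof of Lemma 2.6

**Construction.** Note that $B\ge16$. Let $\mathbb F$ be the smallest field of characteristic two with at least $\max\{n,B\}$ elements. Identify $[n]$ with a subset of $\mathbb F$, and fix $F_0\subset\mathbb F$ of density $1/B$. Each polynomial $f$ of degree at most three defines a set $T=\{j\in[n]:f(j)\in F_0\}$. Let $\mathcal T$ be the list of these $M=|\mathbb F|^4$ sets. For uniform $T\in\mathcal T$, the events $j\in T$ are four-wise independent, each with probability $1/B$.

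Index coordinates by $(u,j)\in[k]\times[n]$, and call $u$ the *block*. Write $\xi_u(A)=\sum_{j\in A}\xi_{u,j}$, and let $\Sigma(\xi)$ be the sum of all coordinates. Let $\mathcal A$ consist of $[n]$, the singletons, and the sets $J_e$.

As $u$, $j$, $e$, $T\in\mathcal T$ and $A\in\mathcal A$ vary, the hard linear forms are
$$
0,\qquad\xi_{u,j},\qquad\xi_u(T\setminus A),\qquad\xi_u([n])-\frac{\Sigma(\xi)}k,\qquad\sum_u\xi_u(J_e)-\frac{\Sigma(\xi)}k.
$$
The soft forms are $-\xi_u(T)$, so each block has $M$ of them. Every form has a coefficient vector $\mathbf a\in[-1,1]^{kn}$. We represent it by the point $\mathbf z=\gamma\mathbf 1+\mathbf a/2$, which lies in the unit cube. There are $O(n^5)$ hard points of weight $O(n^4)$, so $W=O(n^9)$.

**Vectors that pass the hard points.** Failing a hard point costs more than $kM$, so consider a $\mathbf w$ that passes all of them. The zero form gives $\Sigma(\mathbf w)>0$. Put $\xi=\mathbf w/\Sigma(\mathbf w)$ and $\theta=2\tau$. Since $\|\xi\|_1\ge1$, passing the point of a form $\mathbf a$ implies
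$$
\langle\mathbf a,\xi\rangle>2(r\|\xi\|_1-\gamma)\ge-\theta.
$$
In particular $\xi_u(T\setminus A)>-\theta$. Thus for $A\in\mathcal A$,
$$
\xi_u(T\cap A)\ge2\theta\ \Longrightarrow\ \xi_u(T)>\theta\ \Longrightarrow\ \mathbf w\text{ fails the soft point }(u,T).\tag{5}
$$
Call $j$ *large in block $u$* if $\xi_{u,j}\ge2\theta$. We claim that the fraction of failed soft points in block $u$ is at least:

- (i) $1/B$, if the block has a large index;
- (ii) $1/2$, if it has at least $B$ large indices;
- (iii) $1/16$, if some $A\in\mathcal A$ contains no large index of the block and $\xi_u(A)\ge1/(2k^2)$.

Applying (5) to a singleton gives (i). It also gives (ii), because $T$ meets a given set of $B$ indices with probability at least $1-\binom B2B^{-2}\ge1/2$.

For (iii), let $Z=\xi_u(T\cap A)$, $X=Z-\mathbb EZ$ and $\sigma^2=\mathbb EX^2$. We have $\mathbb EZ\ge1/(2k^2B)\ge6\theta$. If $\sigma\le2\theta$, Chebyshev's inequality gives $\mathbb P[Z\ge2\theta]\ge3/4$.

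Suppose instead that $\sigma>2\theta$. Since $-\theta<\xi_{u,j}<2\theta$ on $A$, the variable $X$ is a sum of four-wise independent centered terms bounded by $2\theta$. Hence $\mathbb EX^4\le3\sigma^4+4\theta^2\sigma^2\le4\sigma^4$. Hölder's inequality gives $(\mathbb E|X|)^2\ge\sigma^6/\mathbb EX^4\ge\sigma^2/4$. By Cauchy–Schwarz,
$$
\mathbb P[Z\ge2\theta]\ge\mathbb P[X>0]\ge\frac{(\mathbb EX_+)^2}{\sigma^2}=\frac{(\mathbb E|X|)^2}{4\sigma^2}\ge\frac1{16}.
$$
In both cases, (5) proves (iii).

**YES case.** Let $j_1,\dots,j_k$ index a cover. Let $\mathbf w^*$ equal $1/k$ on the coordinates $(u,j_u)$ and zero elsewhere. Then $\|\mathbf w^*\|_1=1$. Every hard form is nonnegative at $\mathbf w^*$, so every hard point has margin at least $\gamma$. The soft point $(u,T)$ has margin $\gamma$ if $j_u\notin T$, and margin $\gamma-1/(2k)\le-\gamma$ otherwise. Thus $\mathbf w^*$ has a two-sided margin and cost $kM/B$.

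It is also optimal. For any $\mathbf w$ passing the hard points, each block has $\xi_u([n])>1/k-\theta\ge1/(2k^2)$. So each block satisfies either (i), or (iii) with $A=[n]$. Since $B\ge16$, each block costs at least $M/B$.

**NO case.** If some block has $B$ large indices, apply (ii). Otherwise fewer than $kB$ indices are large in any of the blocks, and the corresponding sets miss some element $e$. The hard form for $e$ gives a block $u$ with $\xi_u(J_e)>(1/k-\theta)/k\ge1/(2k^2)$. Apply (iii) with $A=J_e$. In both cases the cost is at least $M/16$. ∎

### A.3 Proof of Lemma 2.8

We choose vectors $\mathbf f_0,\dots,\mathbf f_N$ of unit $\ell_p$ norm and vectors $\mathbf f_0^*,\dots,\mathbf f_N^*$ with $\langle\mathbf f_i^*,\mathbf f_j\rangle=\mathbb 1(i=j)$. We need that, whenever $|I|=m$ and $\lambda$ obeys the bound in (b),
$$
\Big\|\mathbf f_0^*+\lambda\sum_{j\in I}\mathbf f_j^*\Big\|_q\le1+\mu.\tag{6}
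$$

- For $1\le p\le2$, use the standard basis $\mathbf e_0,\dots,\mathbf e_N$ for both families. The norm in (6) is $(1+m\lambda^q)^{1/q}$, or $1$ when $p=1$.
- For $2<p<\infty$, take a power of two $d>N$, with $d=O_p(N)$, for which $d^{1/p}$ is an integer. Let $\chi_0,\dots,\chi_N\in\{\pm1\}^d$ be distinct rows of a Hadamard matrix. Set $\mathbf f_j=d^{-1/p}\chi_j$ and $\mathbf f_j^*=d^{-1/q}\chi_j$. Since $q<2$, the power mean inequality and orthogonality bound the norm by $(1+m\lambda^2)^{1/2}$.
- For $p=\infty$, set $\mathbf f_0=\mathbf 1$ and $\mathbf f_0^*=\mathbf e_0$. For $j\ge1$, set $\mathbf f_j=\mathbf e_j$ and $\mathbf f_j^*=\mathbf e_j-\mathbf e_0$. The norm is $1$.

Represent the form $\phi(\xi)=\langle\mathbf a,\xi\rangle-b$ by
$$
\mathbf z_\phi=(1+\mu)\gamma\,\mathbf f_0+\frac12\Big(\sum_{j=1}^Na_j\mathbf f_j-\lambda b\,\mathbf f_0\Big).
$$
Its norm is at most $2\gamma+1/2\le1$. The hard points represent the zero form and the forms of the system. The soft points represent $-\xi_1,\dots,-\xi_N$.

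(a) A vector $\mathbf w$ of cost at most $N$ passes every hard point. The zero form gives $\sigma:=\langle\mathbf w,\mathbf f_0\rangle>0$, and $\sigma\le\|\mathbf w\|_q$. Define $\xi_j=\langle\mathbf w,\mathbf f_j\rangle/(\lambda\sigma)$. If $\mathbf w$ passes $\mathbf z_\phi$, then
$$
\sigma\big((1+\mu)\gamma+\tfrac\lambda2\phi(\xi)\big)=\langle\mathbf w,\mathbf z_\phi\rangle>r\sigma,
$$
so $\phi(\xi)>-2(\mu+\nu)\gamma/\lambda\ge-\theta$. Hence $\xi$ is $\theta$-feasible, and $\mathbf w$ fails the soft point of every heavy coordinate.

(b) Let $\mathbf u=\mathbf f_0^*+\lambda\sum_j\xi_j^*\mathbf f_j^*$. Then $\langle\mathbf u,\mathbf z_\phi\rangle=(1+\mu)\gamma+\frac\lambda2\phi(\xi^*)$. This is at least $(1+\mu)\gamma$, except at the $m$ soft points with $\xi^*_j=1$. There it equals $(1+\mu)\gamma-\lambda/2\le-(1+\mu)\gamma$, because $\lambda\ge8\gamma$. By (6), $\mathbf w^*=\mathbf u/\|\mathbf u\|_q$ has two-sided margin $\gamma$ and cost $m$. By (a) and exactness, no vector has smaller cost. ∎

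## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 3.4

Call $\mathbf z$ *clean* if $\langle\mathbf w^*,\mathbf z\rangle\ge\gamma$. Otherwise call it *noisy*, in which case $\langle\mathbf w^*,\mathbf z\rangle\le-\gamma$. The set $V$ contains at least half of the points failed by $\mathbf w$. So its noisy fraction is less than $1/(4A_pR_p)\le1/4$.

Let $c=\langle\mathbf w^*,\bar{\mathbf w}\rangle\in[-1,1]$. Then $\langle\mathbf w^*,\mathbf g(\mathbf w)\rangle$ is the average over $V$ of
$$
\psi(\mathbf z)=\langle\mathbf w^*,\mathbf z\rangle-c\langle\mathbf w,\mathbf z\rangle_+.
$$
We will find $G\ge\tau$ such that $\psi\ge G$ on the clean points of $V$ and $\psi\ge-A_pR_pG$ on its noisy points. The average is then at least $\frac34G-\frac14G\ge\tau/2$.

If $V=V_-$ or $c<0$, take $G=\gamma$. Clean points have $\psi\ge\gamma$, and all points have $\psi\ge-1\ge-A_pR_p\gamma$.

Now let $V=V_+$ and $c\ge0$, so that $\psi(\mathbf z)=\langle\mathbf w^*-c\mathbf w,\mathbf z\rangle$ on $V$. Put
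$$
\Delta=\|\mathbf w^*-c\mathbf w\|_q,\qquad\kappa=1-c(1-\nu)\ge\max\{\nu,1-c\},\qquad G=\gamma\kappa.
$$
Clean points have $\psi\ge\gamma-cr=G$, and noisy points have $\psi\ge-\Delta$.

Apply (2) with $\mathbf a=(\mathbf w^*+c\mathbf w)/2$ and $\mathbf b=(\mathbf w^*-c\mathbf w)/2$. Since $\|\mathbf a\|_q\ge\langle\mathbf a,\bar{\mathbf w}\rangle=c$ and $1-c^s\le s(1-c)$, we obtain
$$
\Delta^s\le2^{s-1}\max\{1,p-1\}(1-c^s)\le A_p\kappa.
$$
If $V$ has no noisy point, we are done. Otherwise a noisy point has $\psi\le-\gamma$, which forces $\Delta\ge\gamma$. Therefore
$$
\frac\Delta G\le\frac{A_p^{1/s}}{\gamma\kappa^{1/t}}\le\frac{A_p}{\gamma\nu^{1/t}}
\qquad\text{and}\qquad
\frac\Delta G\le\frac{A_p}{\gamma\Delta^{s-1}}\le\frac{A_p}{\gamma^s}.
$$
Thus $\Delta\le A_pR_pG$, as required. ∎

### B.2 Proof of Lemma 3.5

**Construction.** Put $\beta=1/(1+\zeta)$. Choose an integer $h_0\ge k$ so large that
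$$
\Gamma:=\frac1{4k}\Big(\frac{h_0^\zeta}{2k}\Big)^\beta\ge k^{2/\zeta},
$$
and let $h=h_0+2$. Take the complete $k$-ary tree of depth $L=\lfloor\zeta\log_kD\rfloor-1$. Its root is $\varnothing$, and the children of $v$ are $vu$ for $u\in[k]$. It has $m\le k^{L+1}\le D^\zeta$ nodes.

There is a variable $\xi_{v,a}$ for each node $v$ and each $a\in[D]$. Draw a uniformly random function $\pi:[D]\times[n]\to[D]$. The forms are
$$
\frac{\xi_{\varnothing,1}-1}2,\qquad
\frac1{2D}\Big(\sum_a\xi_{v,a}-1\Big),\qquad
\frac1{2kn}\Big(\sum_{u\in[k]}\sum_{j\in J_e}\xi_{vu,\pi(a,j)}-\xi_{v,a}\Big).\tag{7}
$$
The second is included for every node $v$. The third is included for every internal node $v$, every $a\in[D]$ and every element $e$. Since $n\le D^\zeta$ and $\theta\le D^{-1-3\zeta}$, for large $n$ we have
$$
3D\theta\le1,\qquad D(6kn\theta)^\beta\le1/4.\tag{8}
$$

**YES case.** Let $j_1,\dots,j_k$ index a cover. Define $a(\varnothing)=1$ and $a(vu)=\pi(a(v),j_u)$, and set $\xi^*_{v,a}=\mathbb 1(a=a(v))$. This vector has $m$ ones and makes every form nonnegative.

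Any $\theta$-feasible vector has $\sum_a\xi_{v,a}>1-2D\theta\ge D\theta$ at each node. It therefore has a heavy coordinate at each node, and the system is $(m,\theta)$-exact.

**A property of $\pi$.** Consider the bipartite multigraph on two copies of $[D]$ that has an edge $(a,j)$ from $a$ to $\pi(a,j)$. The probability that some $i\le D/n^3$ vertices span at least $2i$ edges is at most
$$
\sum_i\binom{2D}i\binom{in}{2i}\Big(\frac iD\Big)^{2i}\le\sum_i\Big(\frac{11n^2i}D\Big)^i\le\sum_{i\ge1}\Big(\frac{11}n\Big)^i\le0.1.
$$
Assume this does not occur. In a subgraph on at most $D/n^3$ vertices, every edge set $E'$ then touches at least $|E'|/2$ vertices. By Hall's theorem, each edge of the subgraph can be assigned to one of its endpoints so that no vertex receives more than two edges.

**NO case.** Suppose $\xi$ is $\theta$-feasible and has at most $D^{1-3\zeta}\le D/n^3$ heavy coordinates. Let $\hat\xi$ be $\xi$ with each coordinate clipped to $[0,1]$, and define
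$$
\Phi(v)=\sum_a\hat\xi_{v,a}^{\,\beta}\le D.
$$
The first form in (7) gives $\Phi(\varnothing)\ge1/2$. We claim that every internal node $v$ with $\Phi(v)\ge1/2$ has a child with $\Phi(vu)\ge\Gamma\Phi(v)$. Given the claim, some leaf has
$$
\Phi\ge\Gamma^L/2\ge D^2k^{-4/\zeta}/2>D
$$
for large $n$, which is a contradiction.

To prove the claim, let
$$
X=\{a:\xi_{v,a}\ge6kn\theta\},\qquad Y=\{b:\xi_{vu,b}\ge\theta\text{ for some }u\},\qquad\eta_b=\max_u\hat\xi_{vu,b}.
$$
By (8), $\sum_{a\in X}\hat\xi_{v,a}^{\,\beta}\ge\Phi(v)-1/4\ge\Phi(v)/2$. Also, $|X|+|Y|$ is at most the number of heavy coordinates. We may therefore assign the edges between $X$ and $Y$ to their endpoints as above.

Fix $a\in X$ and an element $e$. In the third form of (7), the terms with $\pi(a,j)\notin Y$ sum to at most $kn\theta$. The remaining terms of the double sum therefore total more than $\xi_{v,a}-3kn\theta\ge\xi_{v,a}/2$. After clipping, they total at least $\hat\xi_{v,a}/2$: either one of them becomes $1$, or none decreases. Hence
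$$
\sum_{j\in J_e:\ \pi(a,j)\in Y}\eta_{\pi(a,j)}\ge\frac{\hat\xi_{v,a}}{2k}\qquad\text{for every element }e.\tag{9}
$$

Give the edge $(a,j)$ the value $\eta_{\pi(a,j)}$. Let $E_a$ be the set of edges from $a$ that are assigned to their endpoint in $Y$, and let $Q_a$ be the sum of the $\beta$-th powers of their values.

Delete the at most two edges assigned to $a$. Also delete the $h_0$ edges of $E_a$ with the largest values, or all of $E_a$ if it has fewer. The deleted edges use at most $h$ indices $j$, so the corresponding sets miss some element $e$. By (9), the values of the surviving edges sum to at least $\hat\xi_{v,a}/(2k)$.

Each surviving value $\eta$ satisfies $h_0\eta^\beta\le Q_a$, and so $\eta=(\eta^\beta)^{1+\zeta}\le\eta^\beta(Q_a/h_0)^\zeta$. Summing over the surviving edges gives
$$
\frac{\hat\xi_{v,a}}{2k}\le Q_a^{1+\zeta}h_0^{-\zeta},\qquad\text{that is,}\qquad Q_a\ge4k\Gamma\,\hat\xi_{v,a}^{\,\beta}.
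$$
Finally, each vertex of $Y$ receives at most two edges, so
$$
2k\Gamma\,\Phi(v)\le\sum_{a\in X}Q_a\le2\sum_{b\in Y}\eta_b^\beta\le2\sum_{u\in[k]}\Phi(vu).
$$
This proves the claim and the lemma. ∎
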